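# The Exact Performance of Kernel Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute to first order the localized averages of the squared loss class over the unit ball of a reproducing kernel Hilbert space, for every bounded kernel, every measure and every bounded target. We also show that the error of empirical minimization equals an explicit deterministic quantity, up to a remainder whose exponent is optimal. A closed formula for the worst-case error follows, and it can be polynomially smaller than the usual spectral fixed point.

## 1. Introduction

This article determines how the localized averages of a kernel loss class, and the error of empirical minimization, depend on the spectrum of the kernel and on the target.

Let $K$ be a measurable positive definite kernel on a probability space $(\Omega,\mu)$, with $K(x,x)\le1$ and a separable reproducing kernel Hilbert space. Let $\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of its integral operator, with orthonormal eigenfunctions $\phi_j$. The feature map $\Phi=(\sqrt{\lambda_j}\phi_j)_j$ satisfies $\|\Phi\|\le1$ in $\ell_2$. Up to null sets, the unit ball of the space is the kernel class
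$$H_K=\{h_\beta=\langle\beta,\Phi(\cdot)\rangle:\ \|\beta\|\le1\}.$$

The learner receives $n$ independent copies of a pair $(X,Y)$ with law $P$, where $X\sim\mu$ and $|Y|\le2$. The target $Y$ may be noisy or a function of $X$, and it need not be close to $H_K$. Let $\beta^*$ minimize $\mathbb E(Y-h_\beta(X))^2$ over the unit ball, and put
$$\ell_\beta=(Y-h_\beta(X))^2-(Y-h_{\beta^*}(X))^2,\qquad \mathcal E(\beta)=\mathbb E\ell_\beta .$$
An *empirical minimizer* is any $\hat\beta$ minimizing the empirical mean $P_n\ell_\beta$ over the unit ball. Set
$$V_r=\{s\ell_\beta:\ 0\le s\le1,\ \|\beta\|\le1,\ s\mathcal E(\beta)=r\},\qquad \|P_n-P\|_{V_r}=\sup_{f\in V_r}|P_nf-Pf|,$$
where an empty supremum is $0$. Our starting point is the following result.

**Theorem 1.1** (Mendelson, 2003) *Let $\psi(r)=(\sum_j\min\{r,\lambda_j\})^{1/2}$. If $Y=T(X)$ with $T:\Omega\to[0,1]$, then $\mathbb E\|P_n-P\|_{V_r}\le C\psi(r)/\sqrt n$ for all $r\ge1/n$, where $C$ is an absolute constant.*

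It follows that $\mathcal E(\hat\beta)$ is at most of order $r_*+1/n$, where $r_*>0$ solves $\psi(r)=\sqrt n\,r$. These estimates are one-sided and do not depend on the target.

To make them exact we need a few parameters. Write $\Sigma=\operatorname{diag}(\lambda_j)$, $R_t=(\Sigma+t)^{-1}$, $b=\mathbb EY\Phi(X)$ and $\beta_t=R_tb$. The constraint on $\beta^*$ has a Lagrange multiplier $\gamma\ge0$:
$$b=(\Sigma+\gamma)\beta^*,\qquad \gamma(1-\|\beta^*\|)=0. \tag{1.1}$$
Let $\xi=Y-h_{\beta^*}(X)$ and $\sigma_j^2=\operatorname{var}(\xi\phi_j(X))\le9$. For $t>0$ define
$$D(t)=\sum_j\frac{\lambda_j}{\lambda_j+t},\qquad D_Y(t)=\sum_j\frac{\sigma_j^2\lambda_j}{\lambda_j+t},\qquad L(t)=\log(e+D(t)).$$
The replacement for $\psi$ is
$$\psi_Y(r)=\inf_{t>0}\big((r+G(t))D_Y(t)\big)^{1/2},\qquad\text{where }\ G(t)=t(1-\|\beta_t\|^2)-\mathcal E(\beta_t).$$

**Theorem 1.2** *There is an absolute constant $C$ such that for all $K$ and $P$ as above and all $1/n\le r\le1$,*
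$$\Big(1-2\sqrt{r/\lambda_1}\Big)\frac{2\psi_Y(r)}{\sqrt n}-C\omega(r)\ \le\ \mathbb E\|P_n-P\|_{V_r}\ \le\ \frac{2\psi_Y(r)}{\sqrt n}+C\omega(r),$$
*where $\omega(r)=\sqrt{rL(r)/n}+L(r)/n$.*

We check in Section 1.1 that
$$\psi_Y^2(r)\le2rD_Y(r+\gamma)\le18\psi^2(r),\qquad \omega(r)\le\frac{2L(r)}{\sqrt{D(r)}}\cdot\frac{\psi(r)}{\sqrt n}. \tag{1.2}$$
For $r\le\lambda_1$ we have $D(r)\ge1/2$, so Theorem 1.2 contains Theorem 1.1 in this range. (For larger $r$, $\psi$ is constant and localization plays no role.) The improvement can be large. For instance, $\psi_Y(r)\le\sqrt{18r/\gamma}$ for every spectrum.

Next we identify the error itself. Put
$$N(t)=\frac1n\sum_j\frac{\sigma_j^2\lambda_j}{(\lambda_j+t)^2},\qquad M(t)=\frac1n\sum_j\frac{\sigma_j^2\lambda_j^2}{(\lambda_j+t)^2},$$
and, with the convention $\beta_0=\beta^*$,
$$\tau=\inf\{t>0:\ \|\beta_t\|^2+N(t)\le1\},\qquad \rho=\mathcal E(\beta_\tau)+M(\tau).$$

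**Theorem 1.3** *There is an absolute constant $C$ such that for all $K$, $P$, $n$ and $x\ge1$, with probability at least $1-e^{-x}$, every empirical minimizer satisfies*
$$|\mathcal E(\hat\beta)-\rho|\le C\big(\rho^{2/3}\kappa^{1/3}+\kappa\big),\qquad\text{where }\ \kappa=\frac{L(\max\{\tau,1/n\})+x}{n}.$$

The quantities in this theorem satisfy
$$\rho\le\inf_{t>0}\Big(\frac{D_Y(t)}n+3t\Big)\le12r_*,\qquad L(1/n)\le C\log(e+nr_*). \tag{1.3}$$
Thus the classical error bound is recovered, and $\mathcal E(\hat\beta)/\rho\to1$ in probability whenever $n\rho/\log(e+nr_*)\to\infty$. The kernel and the distribution may change with $n$. Section 4 shows that the exponent $1/3$ cannot be increased and that the logarithm cannot be dropped from the additive term.

As an example, take $\lambda_j=e^{-j}$, where Theorem 1.1 gives an error of $O(\log n/n)$. Let $Y$ be $h_{\beta^*}(X)$ plus independent centered noise of variance $\sigma^2>0$. For small $t$ we have $N(t)\asymp1/(nt)$ and $nM(t)=\sigma^2\log(1/t)+O(1)$. If $\|\beta^*\|<1$, then $\tau\asymp1/n$, and $n\mathcal E(\hat\beta)/\log n$ converges in probability to $\sigma^2$. If $\beta^*$ is the first basis vector, then $\tau\asymp n^{-1/2}$ and the limit is $\sigma^2/2$.

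One might expect $r_*$ to be the right order at least for the worst target. In general it is not. Let $k$ be the number of eigenvalues exceeding $r_*$, and set
$$\rho_*=\frac kn+\min\big\{r_*,\sqrt{\lambda_{k+1}}\big\}+\frac{r_*^{4/3}}{\lambda_k^{1/3}} .$$
The last term is omitted if $k=0$. If there are only $k$ positive eigenvalues, we put $\lambda_{k+1}=0$ and $\|\phi_{k+1}\|_\infty=1$.

**Theorem 1.4** *There are absolute constants $c,C>0$ such that for all $K$, $\mu$ and $n$,*
$$\frac{c\,\rho_*}{\|\phi_{k+1}\|_\infty}\le\sup_{|Y|\le2}\rho\le C\rho_* .$$

By Theorem 1.3, the same estimates hold for $\sup_Y\mathbb E\mathcal E(\hat\beta)$ up to an additive $C\log(e+nr_*)/n$. For example, let $K(x,x')=\frac12+\frac{\langle x,x'\rangle}{2d}$ on the uniform cube $\{-1,1\}^d$, with $d\ge n$ and $n$ large. Then $r_*\asymp n^{-1/2}$, while the worst-case error is of order $n^{-2/3}+d^{-1/2}$.

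We now compare these results with earlier work. Upper bounds in terms of $D(t)$ go back to Zhang (2003). Yang et al. (2017) show that $r_*$ is the minimax rate in fixed design under a regularity condition on the spectrum. For our model, Vaškevičius and Zhivotovskiy (2023) bound the expected error by an empirical analogue of the infimum in (1.3), plus a term of order $\log n/n$. Bartlett and Mendelson (2006), Chatterjee (2014), van de Geer and Wainwright (2017) and Saumard (2017) show under various conditions that the error concentrates near a point defined implicitly through expected suprema. Saumard (2012) finds that point for certain finite dimensional linear models.

The closest explicit results concern the sequence model with a signal belonging to the ellipsoid. There, Wei et al. (2020) estimate localized widths up to constants under a regularity condition. Shang (2026) determines the error up to constants for each signal, whenever it is above the parametric level. He compares the constrained estimator with a penalized one whose parameter is deterministic, and Section 4 uses a comparison of the same kind. Our results give the leading constant, and they allow random design, heteroscedastic noise and targets outside the class. For ridge regression with a prescribed penalty, Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024) obtain deterministic equivalents under concentration assumptions on the eigenfunctions. Theorems 1.2 and 1.3 make no such assumption.

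Section 2 computes the localized averages of the linear part of the loss, and Section 3 deduces Theorem 1.2. The splitting of the loss into linear and quadratic parts is standard (see Lecué and Mendelson, 2013). Sections 4 and 5 prove Theorems 1.3 and 1.4.

### 1.1 Technical Preliminaries

The letters $c,C$ stand for positive absolute constants, which need not be the same at each occurrence. Numbered constants are fixed.

As is common in trust region problems, we add a slack coordinate: a unit vector $e_0$ orthogonal to all features, with $\Sigma e_0=0$. This does not change $H_K$, and every function in $H_K$ is now represented on the unit sphere $\mathbb S$. For $t\ge0$ write $|v|_t^2=\langle(\Sigma+t)v,v\rangle$.

Completing the square and using (1.1), we have for all $\beta$ and $t>0$
$$\mathcal E(\beta)+t(\|\beta\|^2-1)=|\beta-\beta_t|_t^2-G(t), \tag{1.4}$$
$$\mathcal E(\beta)=|\beta-\beta^*|_\gamma^2+\gamma(1-\|\beta\|^2). \tag{1.5}$$
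Taking $\beta=\beta^*$ in (1.4) shows that $G\ge0$. By (1.1), $\|\beta_t\|\le1$ exactly when $t\ge\gamma$. For such $t$, the last two facts and (1.5) give
$$0\le\mathcal E(\beta_t)\le t(1-\|\beta_t\|^2),\qquad G(t)\le t-\gamma. \tag{1.6}$$
Now (1.2) follows by choosing $t=r+\gamma$ and using $rD(r)\le\psi^2(r)$ and $1/n\le\sqrt{r/n}$.

The function $g(t)=\|\beta_t\|^2+N(t)$ is continuous, non-increasing and at most $13/t^2$. Hence $\gamma\le\tau\le4$ and $g(\tau)\le1$, with equality if $\tau>0$. In particular $M(\tau)\le N(\tau)\le1$. Since $\mathcal E\le9$ on the ball, $\rho\le10$. For $t\ge\tau$, a termwise comparison gives $0\le M(\tau)-M(t)\le2tN(\tau)$, so
$$0\le\rho-M(t)\le3t\qquad(t\ge\tau). \tag{1.7}$$

Note that $D_Y(t)/n=M(t)+tN(t)$. For $0<t\le\tau$, (1.6) therefore gives $\rho\le D_Y(\tau)/n\le D_Y(t)/n$. Together with (1.7), this proves the first inequality in (1.3). The other two follow from $D_Y(r_*)\le9\psi^2(r_*)/r_*=9nr_*$ and $D(1/n)\le n\psi^2(1/n)\le\max\{1,nr_*\}^2$.

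The sample enters through
$$Z=\frac1n\sum_{i=1}^nW_i,\quad W_i=\xi_i\Phi(X_i)-\gamma\beta^*,\qquad \Delta=\frac1n\sum_{i=1}^n\Phi(X_i)\otimes\Phi(X_i)-\Sigma .$$
The $W_i$ are centered and $\|W_i\|\le6$. Their covariance $\Gamma$ satisfies $\Gamma\preceq9\Sigma$ and $\Gamma_{jj}=\sigma_j^2\lambda_j$. Put $\theta_t=\|R_t^{1/2}\Delta R_t^{1/2}\|$.

We use two known inequalities. The first is the Bernstein form of Theorem 1.4 of Talagrand (1996). The second is Theorem 7.7.1 of Tropp (2015), a variant of a result of Minsker (2017), applied to both signs.

**Theorem 1.5** *(a) Let $\zeta=\sup_f\sum_if(X_i,Y_i)$, over a countable class of functions bounded in absolute value by $U$, and let $v=\mathbb E\sup_f\sum_if^2(X_i,Y_i)$. For $x\ge1$, with probability at least $1-e^{-x}$, $|\zeta-\mathbb E\zeta|\le C(\sqrt{vx}+Ux)$.*

*(b) Let $A_i$ be independent centered symmetric matrices with $\|A_i\|\le U$ and $\sum_i\mathbb EA_i^2\preceq\Lambda$, and let $v=\|\Lambda\|$. For $s\ge\sqrt v+U/3$,*
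$$\Pr\Big(\Big\|\sum_iA_i\Big\|\ge s\Big)\le\frac{8\operatorname{tr}\Lambda}v\exp\Big(-\frac{s^2/2}{v+Us/3}\Big).$$

**Lemma 1.6** *Let $0<t\le6$ and $x\ge1$.*

*(a) With probability at least $1-e^{-x}$,*
$$\theta_t\le C\Big(\sqrt{\frac{L(t)+x}{nt}}+\frac{L(t)+x}{nt}\Big).$$

*(b) Let $\zeta=\sup(\langle Z,w\rangle+a)$, over a fixed set of pairs $(w,a)$ with $|w|_t\le1$ and $|a|\le6$. With probability at least $1-e^{-x}$,*
$$|\zeta-\mathbb E\zeta|\le C\Big(\sqrt{\frac xn}+\frac{\sqrt{xL(t)}+x}{n\sqrt t}\Big).$$
*In particular, $\operatorname{var}\zeta\le\frac Cn\big(1+\frac{L(t)}{nt}\big)$.*

**Proof.** For (a), let $A_i=n^{-1}R_t^{1/2}(\Phi(X_i)\otimes\Phi(X_i)-\Sigma)R_t^{1/2}$. Since $\|R_t^{1/2}\Phi\|^2\le1/t$, we may take $U=1/(nt)$ and $\Lambda=(\Sigma R_t+e_0\otimes e_0)/(nt)$. Then $v=1/(nt)$ and $\operatorname{tr}\Lambda/v=1+D(t)$. Apply Theorem 1.5(b) to the compressions to finitely many coordinates, whose norms increase to $\theta_t$.

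For (b), separability lets us assume that the set is countable. Apply Theorem 1.5(a) to the functions $(\xi h_w-\mathbb E\xi h_w+a)/n$. As $|h_w|\le t^{-1/2}$ and $|\mathbb E\xi h_w|\le3$, we have $U\le C/(n\sqrt t)$. Since $P_nh_w^2\le1+\theta_t$, part (a) gives $v\le\frac Cn(1+\frac{L(t)}{nt})$. The variance bound follows by integrating the tail. ∎

**Lemma 1.7** *For every vector $a$ and every bounded operator $A\succeq0$,*
$$\operatorname{var}\langle A(a+Z),a+Z\rangle\le\frac Cn\,\mathbb E|A(a+Z)|_{1/n}^2 .$$

**Proof.** Up to an additive constant, the variable is
$$2\langle Aa,Z\rangle+\frac1{n^2}\sum_{i\ne j}\langle AW_i,W_j\rangle+\frac1{n^2}\sum_i\langle AW_i,W_i\rangle .$$
The variances of the three terms are at most, respectively,
$$\frac{36}n|Aa|_0^2,\qquad \frac2{n^2}\operatorname{tr}(A\Gamma A\Gamma)\le\frac{18}n\mathbb E|AZ|_0^2,\qquad \frac{36}{n^3}\mathbb E\|AW_1\|^2=\frac{36}{n^2}\mathbb E\|AZ\|^2 .$$
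The claim follows because $\mathbb E|A(a+Z)|_{1/n}^2=|Aa|_{1/n}^2+\mathbb E|AZ|_{1/n}^2$. ∎

## 2. The Localized Averages around the Best Approximation

In this section we study
$$J_r(z)=\sup_{u\in U_r}\langle z,u\rangle,\qquad U_r=\{\beta-\beta^*:\ \|\beta\|\le1,\ \mathcal E(\beta)\le r\}.$$
The set $U_r$ is an intersection of two ellipsoids with different centers. Replacing it by a comparable ellipsoid would lose a constant factor, so we construct an almost maximizing point directly.

**Theorem 2.1** *For $1/n\le r\le1$, we have $\mathbb EJ_r(\pm Z)\le\psi_Y(r)/\sqrt n$ and $\operatorname{var}J_r(\pm Z)\le C\omega^2(r)$. Moreover, $\mathbb EJ_r(Z)\ge\psi_Y(r)/\sqrt n-C\omega(r)$.*

The main step is the following lower bound.

**Lemma 2.2** *If $r\ge1/n$, then with probability at least $1/2$, $J_r(Z)\ge\psi_Y(r)/\sqrt n-C\sqrt{r/n}$.*

**Proof.** Let $\delta=C_0\sqrt{r/n}$, where $C_0\ge1$ is chosen below. Until then, no constant depends on $C_0$. We first find $t>\gamma$ and $\alpha>0$ such that
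$$\alpha^2tN(t)+\alpha\delta=t(1-\|\beta_t\|^2),\qquad \mathcal E(\beta_t)+\alpha^2M(t)+\alpha\delta=r. \tag{2.1}$$
The first equation defines a continuous function $\alpha(t)\in(0,t/\delta]$ on $(\gamma,\infty)$. As $t\downarrow\gamma$, its right side tends to $0$. So do $\alpha$, $\mathcal E(\beta_t)$ (by (1.6)) and $\alpha^2M(t)$ (because $M(t)\le9/(nt)$). As $t\to\infty$, we have $tN(t)\to0$ and thus $\alpha\to\infty$. Hence the second equation holds for some $t$.

By (2.1), $\alpha^2N(t)\le1$, $\alpha^2M(t)\le r$ and $\alpha\le\sqrt{nr}$. Put $p=\alpha D_Y(t)/n$. Adding the two equations gives $\alpha(p+2\delta)=r+G(t)$, whence
$$\psi_Y^2(r)/n\le p(p+2\delta)\le(p+\delta)^2. \tag{2.2}$$

Let $\epsilon=\alpha\sqrt{r/n}$, so that $\alpha^2/n\le\epsilon\le r$, and let $y=\alpha R_tZ$. The variables $|y|_0^2$ and $t\|y\|^2$ have means $\alpha^2M(t)$ and $\alpha^2tN(t)$. They equal $\langle AZ,Z\rangle$ for $A=\alpha^2\Sigma R_t^2$ and $A=\alpha^2tR_t^2$ respectively, and in both cases $|AZ|_{1/n}\le\alpha|y|_{1/n}$. By Lemma 1.7, their variances are at most $C\alpha^2(r+1/n)/n\le C\epsilon^2$.

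Let $w$ be the projection of $y$ onto $\{v:\langle v,\beta_t\rangle=0\}$, orthogonal with respect to $|\cdot|_t$. If $\beta_t=0$ then $w=y$, and otherwise
$$\mathbb E|y-w|_t^2=\frac{\mathbb E\langle y,\beta_t\rangle^2}{\langle R_t\beta_t,\beta_t\rangle}\le\frac{9\alpha^2}n .$$
Also $\mathbb E\langle Z,\beta_t-\beta^*\rangle^2\le9\mathcal E(\beta_t)/n\le9r/n$. By Chebyshev's inequality, the following hold together with probability at least $1/2$:
$$\big||y|_0^2-\alpha^2M(t)\big|\le C\epsilon,\qquad \big|t\|y\|^2-\alpha^2tN(t)\big|\le C\epsilon,$$
$$|y-w|_t\le C\alpha/\sqrt n,\qquad |\langle Z,\beta_t-\beta^*\rangle|\le C\sqrt{r/n}.$$

On this event $|y|_0\le C\sqrt r$, and so $\big||w|_0^2-|y|_0^2\big|\le C\epsilon$. Since $|w|_t\le|y|_t$, it follows that $t\|w\|^2\le t\|y\|^2+C\epsilon$. As $\alpha\delta=C_0\epsilon$, a large enough absolute $C_0$ ensures that
$$|w|_0^2\le\alpha^2M(t)+\alpha\delta,\qquad t\|w\|^2\le\alpha^2tN(t)+\alpha\delta .$$

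Let $\beta=\beta_t+w$. The gradient of $\mathcal E$ at $\beta_t$ is $-2t\beta_t$, and $\langle w,\beta_t\rangle=0$. Hence, by (2.1),
$$\|\beta\|^2=\|\beta_t\|^2+\|w\|^2\le1,\qquad \mathcal E(\beta)=\mathcal E(\beta_t)+|w|_0^2\le r .$$
Finally,
$$\alpha\langle Z,w\rangle=\langle(\Sigma+t)y,w\rangle=|y|_t^2-|y-w|_t^2\ge\alpha p-C\epsilon .$$
Thus $J_r(Z)\ge\langle Z,\beta-\beta^*\rangle\ge p-C\sqrt{r/n}$, and (2.2) completes the proof. ∎

**Proof of Theorem 2.1.** If $\beta-\beta^*\in U_r$, then (1.4) gives $|\beta-\beta_t|_t^2\le r+G(t)$ for every $t>0$. Hence
$$J_r(\pm Z)\le\pm\langle Z,\beta_t-\beta^*\rangle+\big((r+G(t))\langle R_tZ,Z\rangle\big)^{1/2}.$$
Since $\mathbb E\langle R_tZ,Z\rangle=D_Y(t)/n$, the upper bound follows from Jensen's inequality. By (1.5), $|u|_r^2\le5r$ on $U_r$, so Lemma 1.6(b) with $t=r$ gives the variance bound. That bound, Lemma 2.2 and Chebyshev's inequality yield the lower bound. ∎

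## 3. The Localized Averages of the Star-Shaped Hull

For $u=\beta-\beta^*$ we have $\ell_\beta=h_u^2-2\xi h_u$, and therefore
$$(P_n-P)\ell_\beta=\langle\Delta u,u\rangle-2\langle Z,u\rangle. \tag{3.1}$$
The quadratic term only affects the remainder, because $\mathbb E\,r\theta_r\le C\omega(r)$ by Lemma 1.6(a).

**Proof of Theorem 1.2.** Let $s\ell_\beta\in V_r$. By convexity of $\mathcal E$, $su\in U_r$. Moreover, $s|\langle\Delta u,u\rangle|\le s\theta_r(\mathcal E(\beta)+4r)\le5r\theta_r$. Hence
$$\|P_n-P\|_{V_r}\le2\max\{J_r(Z),J_r(-Z)\}+5r\theta_r .$$
By the mean and variance bounds of Theorem 2.1, the maximum has expectation at most $\psi_Y(r)/\sqrt n+C\omega(r)$. This proves the upper bound.

For the lower bound we may assume that $q=2\sqrt{r/\lambda_1}<1$. Let $u'$ attain $J_r(Z)$ in the weakly compact set $U_r$. Fix $u''=\pm e_1-\beta^*$, with the sign chosen so that $|u''|_0^2\ge\lambda_1>r$. By continuity, there is $s\in[0,1]$ such that $u=(1-s)u'+su''$ satisfies $\mathcal E(\beta^*+u)=r$. Then $\ell_{\beta^*+u}\in V_r$, and
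$$s|u''|_0\le|u|_0+|u'|_0\le2\sqrt r .$$
In particular $s\le q$. Since $J_r\ge0$, (3.1) gives
$$\|P_n-P\|_{V_r}\ge2(1-q)J_r(Z)-4\sqrt r\,\frac{|\langle Z,u''\rangle|}{|u''|_0}-5r\theta_r .$$
Take expectations, and use Theorem 2.1 and $\mathbb E|\langle Z,u''\rangle|\le3|u''|_0/\sqrt n$. ∎

## 4. Computing the Loss

We compare $\hat\beta$ with $y_t=R_t(b+Z)$, which satisfies $\mathbb E\|y_t\|^2=g(t)$. The Lagrange multiplier of $\hat\beta$ need not concentrate, so we control the distance from $y_t$ to the sphere instead.

Let $d_t(y)$ be the $|\cdot|_t$-distance from $y$ to $\mathbb S$, taken with a minus sign inside the ball. The signed distance to a convex body is given by its supporting half-spaces, so
$$d_t(y)=\sup\{\langle a,y\rangle-\|a\|:\ \langle R_ta,a\rangle=1\}. \tag{4.1}$$
In particular, $d_t$ is $1$-Lipschitz with respect to $|\cdot|_t$.

**Lemma 4.1** *Let $t\ge\max\{\tau,2/n\}$. Then $\Pr(d_t(y_t)\le C/\sqrt n)\ge1/2$. If $t=\tau$, then also $\Pr(d_t(y_t)\ge-C/\sqrt n)\ge1/2$.*

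**Proof.** For $s\ge t/2$ let $Q(s)=\mathbb E\langle R_ty_s,y_s\rangle$, a continuous non-increasing function. We have
$$\mathbb E|y_s-y_t|_t^2=(s-t)^2Q(s),\qquad |g(s)-g(t)|\ge|s-t|Q(s),\qquad \operatorname{var}\|y_s\|^2\le\frac{C_1}nQ(s).$$
The first relation follows from $y_s-y_t=(t-s)R_ty_s$, and the second from $R_t^2-R_s^2=(s-t)R_sR_t(R_s+R_t)$. The third is Lemma 1.7 with $A=R_s^2$, since $s\ge1/n$ and $R_s\preceq2R_t$.

Call $s$ *critical* if $(s-t)^2Q(s)=4C_1/n$. For such $s$, the inequalities of Markov and Chebyshev show that, with probability at least $1/2$,
$$|y_s-y_t|_t^2\le16C_1/n\qquad\text{and}\qquad\big|\|y_s\|^2-g(s)\big|\le|g(s)-g(t)| .$$

If some $s>t$ is critical, then on this event $\|y_s\|^2\le g(t)\le1$, and so $d_t(y_t)\le|y_s-y_t|_t$. If no $s>t$ is critical, then letting $s\to\infty$ gives $\mathbb E|y_t|_t^2\le4C_1/n$, and we use $d_t(y_t)\le|y_t|_t$ with Markov's inequality. This proves the first claim.

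Now let $t=\tau$, so that $g(t)=1$. If some $s\in[t/2,t)$ is critical, then on the event above $\|y_s\|\ge1$, and so $d_t(y_t)\ge-|y_s-y_t|_t$. Otherwise $t^2Q(t)\le t^2Q(t/2)\le16C_1/n$, and
$$\mathbb E\,t\big|1-\|y_t\|^2\big|\le t\sqrt{C_1Q(t)/n}\le4C_1/n .$$
When $\|y_t\|<1$, the point $y_t+(1-\|y_t\|^2)^{1/2}e_0$ lies on $\mathbb S$. Hence $d_t(y_t)\ge-(t|1-\|y_t\|^2|)^{1/2}$ in all cases, and Markov's inequality gives the second claim. ∎

**Proof of Theorem 1.3.** Put
$$\eta=C_2\kappa+\rho^{2/3}\kappa^{1/3},\qquad t=\max\{\tau,\eta\}.$$
Here $C_2\ge2$ is chosen at the end, and no earlier constant depends on it. Both $\rho$ and $\mathcal E(\hat\beta)$ lie in $[0,10]$, so we may assume that $C_2\kappa\le1$. Then $2/n\le t\le6$ and $L(t)+x\le n\kappa\le nt$.

*Step 1: the comparison point.* Let
$$\rho_t=\mathbb E|y_t-\beta^*|_\gamma^2=|\beta_t-\beta^*|_\gamma^2+\gamma N(t)+M(t).$$
If $t=\tau$, then $\rho_t=\rho$ by (1.5). Otherwise $t=\eta$, and $g(t)\le1$ gives $0\le\rho_t-M(t)\le\mathcal E(\beta_t)\le\eta$. By (1.7), $|\rho_t-\rho|\le3\eta$ in both cases.

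Lemma 1.6(b) applies to $d_t(y_t)$: in (4.1) take $w=R_ta$, and note that $|\langle a,\beta_t\rangle-\|a\||\le2\sqrt{1+t}\le6$. It also applies to $|y_t-\beta^*|_\gamma$: take $w=R_t(\Sigma+\gamma)^{1/2}a$ with $\|a\|\le1$, and note that $\gamma\le t$ and $|\beta_t-\beta^*|_\gamma\le3$.

Both variables thus have variance at most $C/n$. So the mean of the second is within $C/\sqrt n$ of $\sqrt{\rho_t}$. By Lemma 4.1, $\mathbb Ed_t(y_t)\le C/\sqrt n$, and $|\mathbb Ed_t(y_t)|\le C/\sqrt n$ if $t=\tau$. Applying Lemma 1.6 with $x+2$ in place of $x$, we find that with probability at least $1-e^{-x}$,
$$\theta_t\le C\sqrt{\kappa/t},\qquad \big||y_t-\beta^*|_\gamma-\sqrt{\rho_t}\big|\le C\sqrt\kappa,\qquad d_t(y_t)\le C\sqrt\kappa,$$
and in addition $|d_t(y_t)|\le C\sqrt\kappa$ if $t=\tau$. We work on this event from now on.

*Step 2: the minimizer is a nearest point.* Represent an empirical minimizer by $\hat\beta\in\mathbb S$ and set $u=\hat\beta-\beta^*$. By (1.5), $\mathcal E(\hat\beta)=|u|_\gamma^2$. By (3.1), optimality over the ball provides $\hat t\ge0$ such that
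$$(\Sigma+\hat t)\hat\beta=z,\qquad\text{where }z=b+Z-\Delta u .$$
Let $y=R_tz$. The point $\hat\beta$ is a global minimizer of the convex function $|\beta|_{\hat t}^2-2\langle z,\beta\rangle$. On $\mathbb S$, this function differs from $|\beta-y|_t^2$ by a constant. Therefore $|\hat\beta-y|_t=|d_t(y)|$. Moreover,
$$\nu:=|y-y_t|_t\le\theta_t|u|_t\le C\sqrt{\kappa/t}\,\big(\mathcal E(\hat\beta)+4t\big)^{1/2}. \tag{4.2}$$

*Step 3: comparing the errors.* We claim that some $E\ge0$ satisfies
$$|E-\mathcal E(\hat\beta)|\le5\eta,\qquad |\sqrt E-\sqrt{\rho_t}|\le2\nu+C\sqrt\kappa. \tag{4.3}$$

Suppose first that $t=\tau$ or $\hat t\ge t$. In the latter case $\|y\|=\|R_t(\Sigma+\hat t)\hat\beta\|\ge1$, so $d_t(y)\ge0$. In either case, Step 1 gives $|d_t(y)|\le\nu+C\sqrt\kappa$, and hence $|\hat\beta-y_t|_t\le2\nu+C\sqrt\kappa$. Since $|\cdot|_\gamma\le|\cdot|_t$, we can take $E=\mathcal E(\hat\beta)$.

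In the remaining case $\hat t<t=\eta$, and we take $E=|y-\beta^*|_\gamma^2$. The second inequality in (4.3) is then immediate. For the first, use $y=\hat\beta-(t-\hat t)R_t\hat\beta$ to get
$$|E-\mathcal E(\hat\beta)|\le2t\,|\langle(\Sigma+\gamma)R_t\hat\beta,u\rangle|+t^2|R_t\hat\beta|_\gamma^2\le4t+t=5\eta .$$

Combining (4.2) and (4.3),
$$|\sqrt E-\sqrt{\rho_t}|\le C_3\sqrt{\kappa/\eta}\,(\sqrt E+\sqrt\eta).$$
Choose $C_2\ge4C_3^2$. Then $E\le C(\rho+\eta)$, and consequently
$$|E-\rho_t|\le C\sqrt{\kappa/\eta}\,(\rho+\eta)\le C\eta,$$
where the last step uses $\eta^3\ge\rho^2\kappa$. Thus $|\mathcal E(\hat\beta)-\rho|\le C\eta$. ∎

Both terms of the remainder are needed. Vaškevičius and Zhivotovskiy (2023, Proposition 2.3) give an example with $\xi=0$, and hence $\rho=0$, in which an empirical minimizer has expected error at least $c\log n/n$. Since $L(1/n)\le\log(e+n)$, the next result rules out any remainder $C(\rho^{1-a}\kappa^a+\kappa)$ with $a>1/3$.

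**Proposition 4.2** *For $n=d^2$ there are $K$ and $P$ such that $\rho=n^{-1/2}/2$ and, with probability tending to one as $d\to\infty$, every empirical minimizer satisfies $\mathcal E(\hat\beta)\le\rho-n^{-2/3}/9$.*

**Proof.** Let $X=(j,i,a,s)$ be uniform on $\{1,\dots,d\}\times\{1,\dots,n^3\}\times\{0,1\}\times\{-1,1\}$. For orthonormal vectors $e_j,f_i$, put
$$\Phi(X)=(e_j+asf_i)/\sqrt2,\qquad Y=(1-a)s .$$
Then $b=\beta^*=0$, $\Sigma=\frac1{2d}I\oplus\frac1{4n^3}I$ and $\Gamma=\frac1{4d}I\oplus0$. Hence $N(0)=1$, $\tau=0$ and $\rho=1/(2d)$.

Let $n_{ja}$ count the sample points with given $(j,a)$. With probability tending to one, the sampled indices $i$ are distinct, all $n_{ja}$ equal $(1+O(n^{-1/5}))d/2$, and $\|2dZ\|\le1+n^{-1/5}$. These facts follow from a union bound, Chernoff's bound, and the estimate $\operatorname{var}\|2dZ\|^2\le C/d$ given by Lemma 1.7.

Write $\hat\beta=(p,q)$ in the two blocks, and let $\vartheta=1/(1+2n\hat t)$. The optimality equations give $q_i=-\vartheta sp_j$ for each sample point with $a=1$, and then
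$$\Big(\frac{n_{j0}+(1-\vartheta)n_{j1}}d+2d\hat t\Big)p_j=2dZ_j .$$
Suppose that $\|p\|^2\ge1-n^{-1/6}/4$. As $\vartheta^2d\|p\|^2/4\le\|q\|^2\le n^{-1/6}/4$, we get $\vartheta^2\le2n^{-2/3}$. So $2d\hat t\ge\frac23n^{-1/6}$ for large $n$. The displayed equation then yields $\|p\|\le1-(\frac23-o(1))n^{-1/6}$, a contradiction. Hence $\mathcal E(\hat\beta)\le\rho(1-n^{-1/6}/4)+n^{-3}$, which gives the claim for large $n$. ∎

## 5. The Worst Target

It remains to maximize $\rho$ over the target. We use the identity
$$r_*^2=\frac{kr_*}n+\frac1n\sum_{j>k}\lambda_j. \tag{5.1}$$

**Proof of Theorem 1.4.** *Upper bound.* First, $M(\tau)\le9k/n+\lambda_{k+1}N(\tau)\le9k/n+\sqrt{\lambda_{k+1}}$. If $\tau=\gamma$, then $\mathcal E(\beta_\tau)=0$. Otherwise, let $p(t)$ be the norm of the first $k$ coordinates of $\beta_t$, and let $q(t)$ be the norm of the rest. Both are non-increasing. As the gradient of $\mathcal E$ at $\beta_t$ is $-2t\beta_t$,
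$$\mathcal E(\beta_\tau)=\int_\gamma^\tau t\,(-p^2)'(t)\,dt+\int_\gamma^\tau2tq(t)\,(-q'(t))\,dt .$$

By Bessel's inequality, $tq(t)\le(\sum_{j>k}b_j^2)^{1/2}\le2\sqrt{\lambda_{k+1}}$. So the second integral is at most $4\sqrt{\lambda_{k+1}}$.

The first integral vanishes if $k=0$, and otherwise is at most $\tau(p^2(\gamma)-p^2(\tau))$. The difference $p^2(\gamma)-p^2(\tau)$ is at most $2\tau/\lambda_k$ by (1.1), and it is also at most $1-\|\beta_\tau\|^2=N(\tau)$. By (5.1), $\tau N(\tau)\le9k/n+9r_*^2/\tau$. The first integral is therefore at most
$$\frac{9k}n+9\min\Big\{\frac{r_*^2}\tau,\frac{\tau^2}{\lambda_k}\Big\}\le\frac{9k}n+\frac{9r_*^{4/3}}{\lambda_k^{1/3}} .$$
Together with $\rho\le12r_*$, this proves that $\rho\le C\rho_*$.

*Lower bound.* Take $Y=T(X)+\varepsilon$, where $|T|\le1$ and $\varepsilon$ is an independent random sign. Then $\sigma_j^2\ge1$ for all $j$.

If $T=0$, then $\beta_t=0$, $\sigma_j^2=1$ and $N(r_*)\le\psi^2(r_*)/(nr_*^2)=1$. Hence $\tau\le r_*$ and $\rho\ge M(r_*)\ge k/(4n)$. Since $\rho_*\le3r_*$, this suffices when $k/n\ge r_*/2$.

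Assume now that $k/n<r_*/2$. Then (5.1) gives $N(\tau)\ge r_*^2/(2(r_*+\tau)^2)$ for every $T$. Consider $T=m\lambda_j^{-1/2}\phi_j$ with $m\ge\lambda_j$. Here $\beta^*=e_j$, $\gamma=m-\lambda_j$ and $\beta_\tau=(1-s)e_j$, where $s=1-m/(\lambda_j+\tau)$. By (1.5) and $2s\ge1-\|\beta_\tau\|^2\ge N(\tau)$,
$$\rho\ge ms^2,\qquad s\ge\frac{r_*^2}{4(r_*+\tau)^2}.$$
In particular $s\ge1/36$ if $\tau\le2r_*$, while the definition of $s$ gives $s\ge1/2$ if $\tau\ge2m$. We make two choices of $(j,m)$. Since $\sqrt{\lambda_j}\|\phi_j\|_\infty\le1$, both satisfy $m\ge\lambda_j$ and $|T|\le1$.

First let $j=k+1$ and $m=\min\{r_*,\sqrt{\lambda_{k+1}}/\|\phi_{k+1}\|_\infty\}$. As $m\le r_*$, one of the two conditions on $\tau$ holds, and so $\rho\ge cm$.

Next, if $k\ge1$, let $j=k$ and $m=\lambda_k>r_*$. If neither condition holds, then $s\ge\tau/(3\lambda_k)$ and $s\ge r_*^2/(9\tau^2)$, whence $s^3\ge r_*^2/(81\lambda_k^2)$. In all cases $s\ge c(r_*/\lambda_k)^{2/3}$, and so $\rho\ge cr_*^{4/3}\lambda_k^{-1/3}$.

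Taking the worst of these targets completes the proof. ∎

## References

P.L. Bartlett and S. Mendelson. Empirical minimization. *Probability Theory and Related Fields*, 135:311–334, 2006.

S. Chatterjee. A new perspective on least squares under convex constraint. *Annals of Statistics*, 42:2340–2381, 2014.

C. Cheng and A. Montanari. Dimension free ridge regression. *Annals of Statistics*, 52, 2024.

G. Lecué and S. Mendelson. Learning subgaussian classes: upper and minimax bounds. Preprint, 2013.

S. Mendelson. On the performance of kernel classes. *Journal of Machine Learning Research*, 4:759–771, 2003.

S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statistics and Probability Letters*, 127:111–119, 2017.

T. Misiakiewicz and B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938, 2024.

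A. Saumard. Optimal upper and lower bounds for the true and empirical excess risks in heteroscedastic least-squares regression. *Electronic Journal of Statistics*, 6:579–655, 2012.

A. Saumard. A concentration inequality for the excess risk in least-squares regression with random design and heteroscedastic noise. arXiv:1702.05063, 2017.

Z. Shang. On the instance-specific sharp rates for constrained least squares estimators in the sequence model. arXiv:2611.11959, 2026.

M. Talagrand. New concentration inequalities in product spaces. *Inventiones Mathematicae*, 126:505–563, 1996.

J.A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8:1–230, 2015.

S. van de Geer and M.J. Wainwright. On concentration for (regularized) empirical risk minimization. *Sankhya A*, 79:159–200, 2017.

T. Vaškevičius and N. Zhivotovskiy. Suboptimality of constrained least squares and improvements via non-linear predictors. *Bernoulli*, 29, 2023. Numbering as in arXiv:2009.09304.

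Y. Wei, B. Fang, and M.J. Wainwright. From Gauss to Kolmogorov: localized measures of complexity for ellipses. *Electronic Journal of Statistics*, 14, 2020.

Y. Yang, M. Pilanci, and M.J. Wainwright. Randomized sketches for kernels: fast and optimal nonparametric regression. *Annals of Statistics*, 45:991–1023, 2017.

T. Zhang. Effective dimension and generalization of kernel learning. In *Advances in Neural Information Processing Systems 15*. MIT Press, 2003.
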